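# SHARP LIMITS TO LIPSCHITZ CONTROL IN DEEP SPLINE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep spline networks are trained with a $\mathrm{BV}^{(2)}$ penalty that bounds their Lipschitz constant from above. We determine how large the true Lipschitz constant of an optimal network can be when the $M$ samples come from a 1-Lipschitz function with values in $[-1,1]$. We use the $\ell_1$ metric, the squared loss, small weight decay, and a penalty parameter below an explicit threshold. For every depth and all widths, there are planar data, generated by one 1-Lipschitz neuron, on which every optimal network has Lipschitz constant at least $M/16$. For well-separated points of a cube in dimension $d\ge100\log M$, the worst case has the exact order $M^2\sqrt d/N^{3/2}$. Here the depth is fixed, the first layer is the widest and has $N\ge2$ neurons, and there are at most $M^{1-\gamma}$ linear weights for a fixed $\gamma>0$. For fixed layers and unrestricted inputs, the worst case is $M^{5/2+o(1)}$.

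***Index Terms*—** Deep spline, learned activations, Lipschitz constant, lower bounds, metric entropy.

## 1. INTRODUCTION

In univariate regression, sparsity and stability are compatible. The linear spline that connects the samples minimizes both the second-order total variation and the Lipschitz constant among all interpolants (see [1]).

Deep spline networks apply this variational principle to each neuron [2]. Aziznejad and Unser [3] bounded the Lipschitz constant of such a network by a product of layerwise $\mathrm{BV}^{(2)}$-norms. They also showed that penalizing these norms leads to spline activations with at most $M$ knots. A later paper proved that minimizers exist and cautioned that they need not minimize the true Lipschitz constant [4]. Neither paper estimates that constant in terms of the data.

Several lower bounds are known in related settings. The law of robustness [5] applies to all models that fit noisy data with few parameters, but its bound stops growing with $M$ once a neuron may have $M$ knots. Margin maximization can select nonrobust two-layer ReLU networks [6]. Very deep networks with weight decay favor rank one, and exactly rank-one interpolants of a higher-rank map have large derivatives [7]. On the positive side, it has been argued that a product bound becomes tight when it is penalized [8].

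In this paper, we prove matching upper and lower bounds for the global minimizers of the problem in [3]. The upper bounds assume small weight decay, and the lower bounds assume that the penalty parameter is not too large. Section 3 shows that data from one 1-Lipschitz neuron can force a constant of order $M$ in every architecture with at least two inputs. At logarithmic depth, samples of the planar identity map do the same. Section 4 contains the main results: the order $M^2\sqrt d/N^{3/2}$ in the range stated above, with no logarithmic gap, and the exponent $5/2$ for fixed layers. In our scalar examples, the bound of [3] is within a factor of four of the true constant. A sharper analysis of the trained network therefore cannot help.

We borrow several ideas. Storing the label in a coordinate of small amplitude is a device from adversarial robustness [9, 10]. Lemma 3 adapts the depth-saturation theorem of Nakhleh and Nowak [11]. Theorem 2 uses the rank-collapse mechanism of [7]. Fitting a residual one neuron at a time follows [12].

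## 2. MATHEMATICAL DESCRIPTION

### 2.1. Notations and Definitions

Following [3], we write $\mathrm{TV}^{(2)}(\sigma)$ for the total variation of $\sigma'$ and equip $\mathrm{BV}^{(2)}(\mathbb R)$ with the norm
$$\|\sigma\|=\mathrm{TV}^{(2)}(\sigma)+|\sigma(0)|+|\sigma(1)-\sigma(0)|,$$
which dominates $\mathrm{Lip}(\sigma)$. A network $f$ with descriptor $(N_0,\dots,N_L)$ is the composition of the layers
$$z\mapsto\big(\sigma_{n,\ell}(w_{n,\ell}^Tz)\big)_{n=1}^{N_\ell},\qquad \|w_{n,\ell}\|_\infty=1 .$$
We set $d=N_0$, $N=\max_{\ell\ge1}N_\ell$, and $P=\sum_\ell N_{\ell-1}N_\ell$. Except in Theorem 2, $N_L=1$. Lipschitz constants refer to the $\ell_1$-norm. Theorem 1 of [3] states that
$$\mathrm{Lip}(f)\le C:=\prod_{\ell=1}^Lc_\ell,\qquad c_\ell=\sum_n\|\sigma_{n,\ell}\|.\tag{1}$$
For $\lambda>0$ and $\mu\ge0$, a *solution* is a global minimizer of
$$\sum_{m=1}^M\|y_m-f(x_m)\|_2^2+\mu\sum_{n,\ell}\|w_{n,\ell}\|_2^2+\lambda\sum_{\ell=1}^Lc_\ell .\tag{2}$$
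This is problem (17) of [3] with the squared loss and weight decay. Solutions exist (compare [4]): the weights range over a compact set, Arzelà–Ascoli applies to activations of bounded norm, and the norm is lower semicontinuous under locally uniform convergence.

A data set with $M\ge2$ labels in $[-1,1]$ is *regular* if $|y_i-y_j|\le\|x_i-x_j\|_1$ for all $i,j$. It is *well spread* if
$$\|x_m\|_\infty\le4/d\quad\text{and}\quad\|x_i-x_j\|_1\ge2\ \ (i\ne j).$$
Well-spread data are regular.

For $r\in\mathbb R^M$, let $\|r\|_{M,p}=(\frac1M\sum_m|r_m|^p)^{1/p}$ and $\|r\|_M=\|r\|_{M,2}$. We denote by $\mathrm{Ent}(S,\epsilon)$ the logarithm of the least number of $\epsilon$-balls that cover $S$. The symbol $\lesssim$ hides an absolute constant unless stated otherwise. We use five classical facts.

- **(F1)** [13] If $v$ is uniform on $[-1,1]^d$, its orthogonal projection onto any subspace has density at most 1. In particular, $\Pr(|v^Tz|\le t)\le2t\sqrt d/\|z\|_1$.
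- **(F2)** [14] A subspace of $\ell_1^d$ of dimension at most $M$ admits a linear map $T$ into $\ell_1^D$, with $D\lesssim M\log M$, such that $\frac12\|z\|_1\le\|Tz\|_1\le\|z\|_1$.
- **(F3)** [15] Let $\mathcal U=\{\varphi:\varphi(0)=0,\ \mathrm{Lip}(\varphi)\le1,\ \mathrm{TV}^{(2)}(\varphi)\le1\}$. In the supremum norm on $[-R,R]$, $\mathrm{Ent}(\mathcal U,\epsilon)\lesssim(R/\epsilon)^{1/2}$.
- **(F4)** [16] For $2\le p<\infty$, an $M\times d$ matrix of independent uniform signs has expected $\ell_2\to\ell_p$ norm at most $A_p\max(M^{1/p},\sqrt d)$, where $A_p$ depends only on $p$.
- **(F5)** (Sudakov and Dudley, see [17]) The Gaussian width $\Gamma(S)$ of a bounded subset of a Euclidean space satisfies
$$\epsilon\sqrt{\mathrm{Ent}(S,\epsilon)}\lesssim\Gamma(S)\lesssim\int_0^\infty\sqrt{\mathrm{Ent}(S,t)}\,\mathrm dt .$$

### 2.2. Comparison with Explicit Networks

Both kinds of bounds come from comparing a solution with an explicit network. For a bounded $g\in\mathrm{BV}^{(2)}(\mathbb R)$, let $\|g\|_*=2\,\mathrm{TV}^{(2)}(g)+\|g\|_\infty$.

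**Lemma 1.** *Suppose that $y_m=\sum_{n=1}^{N_1}g_n(v_n^Tx_m)$ for all $m$, where $\|v_n\|_\infty\le1$ and $\sum_n\|g_n\|_*\le B$ with $B\ge1$. If $\mu P\le\lambda$, then every solution has $\mathrm{Lip}(f)\le C\le\mathrm eB$.*

*Proof.* Write $v_n=\theta_nw_n$ with $\|w_n\|_\infty=1$ and $0\le\theta_n\le1$. Since $g_n$ is bounded, $g_n'$ vanishes at infinity. Thus $\mathrm{Lip}(g_n)\le\mathrm{TV}^{(2)}(g_n)$ and $\|g_n(\theta_n\cdot)\|\le\|g_n\|_*$.

Use the activations $B^{1/L-1}g_n(\theta_n\cdot)$ in the first layer. In each later layer, let one neuron sum its inputs and multiply by $B^{1/L}$, and set the other activations to zero. This network interpolates and has $c_\ell\le B^{1/L}$. Every solution therefore has $\sum_\ell c_\ell\le LB^{1/L}+1$. By the AM–GM inequality, $C\le(B^{1/L}+1/L)^L\le\mathrm eB$. □

The next lemma turns a lower bound on $C$ into a lower bound on the true Lipschitz constant.

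**Lemma 2.** *Let $u_1,\dots,u_M\in\mathbb R^d$ have last coordinate zero, and let $y\in\{\pm1\}^M$ and $K>0$. Suppose that every network with the given descriptor and $C\le K$ satisfies*
$$\|(y_m-f(u_m))_m\|_M\ge1/2.\tag{3}$$
*Set $x_m=u_m+(y_m/K)e_d$. If $\lambda LK^{1/L}\le M/16$, then, for every $\mu\ge0$, every solution for $(x_m,y_m)$ satisfies $K/4\le\mathrm{Lip}(f)\le C\le K$.*

*Proof.* The map $x\mapsto Ke_d^Tx$ interpolates. It is realized by a chain of linear neurons of slope $K^{1/L}$, with all other activations zero and with coordinate vectors as weights. These weights minimize the weight decay. Every solution thus obeys
$$\sum_m(y_m-f(x_m))^2+\lambda\sum_\ell c_\ell\le\lambda LK^{1/L}.$$
Hence $C\le K$ and $\|(y_m-f(x_m))_m\|_M\le1/4$. By (3), $\|(f(x_m)-f(u_m))_m\|_M\ge1/4$, whereas $\|x_m-u_m\|_1=1/K$. □

The large slopes thus occur next to the training points.

## 3. LINEAR GROWTH AT EVERY WIDTH

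We first show that $C$ limits oscillation along a line, independently of the depth (compare [11]).

**Lemma 3.** *For $t_1<\dots<t_M$, the successive secant slopes of $t\mapsto f(te_1)$ have total variation at most $2C$.*

*Proof.* Replace each activation by its piecewise-linear interpolant at $0$, $1$, and the $M$ inputs that it receives, extended affinely. This preserves the values $f(t_me_1)$ and does not increase $C$.

For a linear spline $g$ on $[t_1,t_M]$, let $V(g)$ be the total variation of $g'$ extended by zero to $\mathbb R$. This is a seminorm that vanishes on constants. We claim that $V((g-\tau)_+)\le V(g)$. Consider a component of $\{g\le\tau\}$. The extended derivative has a value $\alpha\le0$ just to its left and $\beta\ge0$ just to its right. Its variation across the component is at least $|\alpha|+|\beta|$, which is exactly the variation after truncation. This proves the claim.

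A spline activation with knots $\tau_k$ and slope jumps $a_k$ equals, up to a constant,
$$(\sigma(1)-\sigma(0))s+\sum_ka_k\big[\theta_k(s-\tau_k)_++(1-\theta_k)(\tau_k-s)_+\big],$$
where $\theta_k$ is the point of $[0,1]$ nearest to $\tau_k$. Indeed, each bracket has a unit slope jump and takes equal values at $0$ and $1$. It follows that $V(\sigma\circ g)\le\|\sigma\|V(g)$. Layer $\ell$ therefore multiplies the sum of $V$ over all coordinates by at most $c_\ell$. This sum equals 2 at the input, so the output has $V\le2C$. Passing to secant slopes does not increase the variation. □

**Theorem 1** (Data from one neuron)**.** *Let $d\ge2$ and $M\ge9$. Consider data of the form $y_m=g(v^Tx_m)$, where $\|v\|_\infty\le1$ and $g:\mathbb R\to[-1,1]$ is 1-Lipschitz.*

1. *If $\mu P\le\lambda$, then every solution has $\mathrm{Lip}(f)\le4\mathrm eM$.*
2. *There is one such data set on which every solution has $\mathrm{Lip}(f)\ge M/16$, for all depths and widths, all $\mu\ge0$, and all $\lambda\le M^{1-1/L}/(16L)$.*

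*Proof.* The piecewise-linear interpolant of $g$ at the points $v^Tx_m$, extended by constants, has $\|\cdot\|_*\le4M$. Lemma 1 gives the first claim.

For the second, take $u_m=2me_1$, $y_m=(-1)^m$, and $K=M/4$. The labels are a 1-Lipschitz triangle wave of the first coordinate. If (3) fails, then $\sum_m|y_m-f(u_m)|<M/2$. The absolute second differences of $(f(u_m))_m$ then sum to at least $4(M-2)-2M$. Lemma 3 gives $2C\ge M-4$, so $C>K$. Lemma 2 now applies. □

Every architecture contains a 1-Lipschitz interpolant of these data, so the whole factor $M$ is due to the regularizer. The example uses an input coordinate of small amplitude. With two outputs and logarithmic depth, no such coordinate is needed.

**Theorem 2** (Samples of the identity)**.** *Let $M=4k\ge32$, and let $y_m=x_m$ run through the points of $k^{-1}\mathbb Z^2$ on the boundary of $[0,1]^2$. Let $N_0=N_L=2$ and $N_1\ge2$. There is an absolute constant $A$ such that, if $L\ge2\log_2M+A$ and $\mu\le\lambda\le1/(200L)$, then every solution satisfies $M/16\le\mathrm{Lip}(f)\le AM$.*

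*Proof.* Put $h(s,t)=s+t+3\min(1,k(t-s)_+)$. Let $g=(g_1,g_2)$ be the linear spline that takes the values
$$(0,0),\ (1,0),\ (1,1),\ (0,0),\ (0,1),\ (1,1)$$
at $0,1,\dots,5$ and is constant on either side of $[0,5]$. Then $g\circ h$ interpolates.

The function $h$ is a sum of two neurons of total norm at most $2M$. Since $g(0)=0$, there is an absolute $G$ such that $\sum_i\|g_i(\beta\cdot)\|\le G\beta$ for all $\beta>0$. Join $h$ to $g$ by a linear chain and rescale the layers. This gives $c_\ell\le B^{1/L}$ with $B=2GM$, and the weight decay exceeds its minimum by $3\mu$. For large $A$, we have $B^{1/L}\le2$. Every solution therefore has $C\le\mathrm e^3B$ and total squared error at most $\lambda(2L+3)\le1/64$.

Suppose that $\mathrm{Lip}(f)<M/16$. On the boundary of the square,
$$\|f(x)-x\|_\infty\le\tfrac18+\tfrac18+\tfrac1{2k}<\tfrac13 .$$
Mollify the activations slightly. This preserves the strict inequality and their Lipschitz bounds. By the winding number, the image of the square contains $[\frac13,\frac23]^2$.

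Let $W_\ell$ be the weight matrices, $D_\ell=\mathrm{diag}(\|\sigma_{n,\ell}\|^{1/2})_n$, $D_0=I_2$, and $c_0=2$. The Jacobian is the product of $D_L$ and the matrices $E_\ell D_\ell W_\ell D_{\ell-1}$, where each $E_\ell$ is diagonal with entries in $[-1,1]$. Their squared Frobenius norms are at most $c_L$ and $c_\ell c_{\ell-1}$, respectively. A matrix expands areas by at most half its squared Frobenius norm. The Jacobian determinant thus has modulus at most $2^{-L}C^2$. Hence $1/9\le2^{-L}\mathrm e^6B^2$, which is false for large $A$. □

## 4. THE WORST-CASE LIPSCHITZ CONSTANT

### 4.1. Upper Bounds

We return to scalar outputs and begin with a bound that holds for every architecture.

**Theorem 3** (Regular data)**.** *If the data are regular and $\mu P\le\lambda$, then every solution satisfies*
$$\mathrm{Lip}(f)\lesssim M^2\sqrt{\min(d,M\log M)}\,\log M .$$

*Proof.* We may discard repeated points. For $v$ uniform on $[-1,1]^d$, let $R_{ij}=\|x_i-x_j\|_1/|v^T(x_i-x_j)|$. By (F1), $\Pr(R_{ij}>t)\le2\sqrt d/t$. With $t_0=M\sqrt d$ and $t_1=4Mt_0$, we obtain $\Pr(\max R_{ij}>t_1)\le1/4$ and
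$$\mathbb E\sum_{i<j}(\min(R_{ij},t_1)-t_0)_+\le M^2\sqrt d\log(4M).$$
By Markov's inequality, there is a $v$ for which the sum of $R_{ij}$ over any $M-1$ distinct pairs is at most $M^2\sqrt d\,(1+2\log(4M))$. This bounds the sum of the absolute slopes of the spline through the points $(v^Tx_m,y_m)$, extended by constants. Lemma 1 gives the bound with $\sqrt d$.

For the other bound, apply (F2) to the span of the inputs and repeat the construction for the regular data $(Tx_m,y_m/2)$. The functional $z\mapsto v^TTz$ has norm at most 1 and extends to $\ell_1^d$ by Hahn–Banach. □

To benefit from the width, we let each neuron remove a prescribed fraction of the residual.

**Lemma 4.** *There is an absolute integer $j_0\ge8$ with the following property. Fix $\gamma\in(0,1)$. Let the inputs be well spread, with $d\ge100\log M$ and $M$ large in terms of $\gamma$. For $j_0\le j\le M^{1-\gamma}$ and $r\in\mathbb R^M$, there are $v\in[-1,1]^d$ and $g$ such that*
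$$\sum_m(r_m-g(v^Tx_m))^2\le\Big(1-\frac4j\Big)\|r\|_2^2,\qquad\|g\|_*\lesssim\frac{\sqrt d\,M^{3/2}}{j^{5/2}}\|r\|_2 .$$

*Proof.* Assume that $r\neq0$. Set $H_0=10^8$, $j_0=3200H_0$, $q=j/j_0$, $H=H_0q$, and $b=q/M$. For $v$ uniform on $[-1,1]^d$, define
$$t_m=\tfrac{\sqrt d}4v^Tx_m,\qquad\psi_m(\tau)=(1-|t_m-\tau|/b)_+,\qquad\Psi=\sum_mr_m\psi_m .$$
Let $\chi(\tau)=\sin(\tau)/\tau$.

*Step 1: the projected residual keeps its energy.* For $\omega\in[\frac1{2b},\frac1b]$, let
$$F_m=\int\chi(\tau)\psi_m(\tau)\mathrm e^{\mathrm i\omega\tau}\mathrm d\tau=\frac b2\int_{-1}^1\chi\big(\tfrac{b(\omega+\xi)}2\big)^2\mathrm e^{\mathrm i(\omega+\xi)t_m}\mathrm d\xi .$$
Since $\mathbb Et_m^2\le1/3$, we have $|t_m|\le1$ with probability at least $2/3$. On this event, $\chi(\tau)\cos(\omega(\tau-t_m))\ge1/3$ on the support of $\psi_m$, so $|F_m|\ge b/3$. Thus $\mathbb E|F_m|^2\ge2b^2/27$.

For $m\ne m'$ and $|\xi|,|\xi'|\le1$,
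$$\mathbb E\,\mathrm e^{\mathrm i(\omega+\xi)t_m-\mathrm i(\omega+\xi')t_{m'}}=\prod_{l=1}^d\chi(z_l),\qquad z=\tfrac{\sqrt d}4\big(\omega(x_m-x_{m'})+\xi x_m-\xi'x_{m'}\big).$$
At least $d/8$ coordinates of $x_m-x_{m'}$ have modulus at least $1/d$. For these, $|z_l|\ge(\omega-8)/(4\sqrt d)\ge\omega/(8\sqrt d)$, since $\omega\ge M^\gamma/2$. Using $|\chi(s)|\le\mathrm e^{-\min(s^2,1)/6}$, we bound the modulus of the product by
$$\exp\big(-\min(\omega^2/64,d)/48\big)\le1/(27M).$$
Hence $|\mathbb EF_m\overline{F_{m'}}|\le b^2/(27M)$, and $\mathbb E|\sum_mr_mF_m|^2\ge b^2\|r\|_2^2/27$. Integration over $\omega$ and Plancherel's identity give
$$\mathbb E\int\chi^2\Psi^2\ge b\|r\|_2^2/400.\tag{4}$$

*Step 2: crowded locations carry little energy.* Fix $m$. Call $m'$ a neighbor if $|t_{m'}-t_m|<2b$, and let $\nu_m$ be the number of neighbors. Put $k=\lfloor\log_{18}H\rfloor$.

An affine subspace through $x_m$ of dimension less than $k$ has at most $18^{k-1}$ inputs within $\ell_1$-distance $1/2$. Indeed, their nearest points in the subspace are 1-separated and lie within $17/2$ of $x_m$, so a volume comparison applies.

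Call a $k$-tuple of inputs *free* if each member is at $\ell_1$-distance more than $1/2$ from the affine hull of $x_m$ and the preceding members. If $\nu_m>H$, the neighbors contain at least $(\nu_m/2)^k$ free tuples. For a free tuple, the vectors $\frac{\sqrt d}4(x_{m'}-x_m)$ have Gram–Schmidt lengths at least $1/8$. By (F1), the tuple consists of neighbors with probability at most $(32b)^k$. Summing over at most $M^k$ tuples gives $\mathbb E[\nu_m^k1_{\nu_m>H}]\le(64q)^k$. Consequently,
$$\mathbb E[\nu_m1_{\nu_m>H}]\le H(64/H_0)^k\le18(1152/H_0)^k\le1/800 .$$

Let $\Omega$ be the set of $\tau$ at which at most $H$ of the $\psi_m$ are nonzero. Outside $\Omega$, Cauchy–Schwarz gives $\Psi^2\le\sum_mr_m^2\psi_m\nu_m1_{\nu_m>H}$. Thus $\mathbb E\int_{\Omega^c}\Psi^2\le b\|r\|_2^2/800$. By (4), we can fix $v$ such that
$$S:=\int_\Omega\chi^2\Psi^2\ge b\|r\|_2^2/800 .$$

*Step 3: the neuron.* Define
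$$\phi(t)=\int_\Omega\chi(\tau)^2\Psi(\tau)(1-|t-\tau|/b)_+\,\mathrm d\tau .$$
Then $\sum_mr_m\phi(t_m)=S$. Cauchy–Schwarz and $\int\chi^2=\pi$ give
$$\sum_m\phi(t_m)^2\le bHS,\qquad\|\phi\|_*\le(8/b+1)\sqrt{\pi S}.$$
Let $\eta=1/(800H)=4/j$ and $g(s)=\eta\|r\|_2^2S^{-1}\phi(\sqrt d\,s/4)$. The new squared residual is at most
$$(1-2\eta+800H\eta^2)\|r\|_2^2=(1-\eta)\|r\|_2^2 .$$
Finally, $\|g\|_*\lesssim\sqrt d\,\eta\,b^{-3/2}\|r\|_2$, as required. □

**Theorem 4** (Well-spread data)**.** *Fix $\gamma\in(0,1)$. Let the data be well spread, with $d\ge100\log M$ and $M$ large in terms of $\gamma$. If $2\le N_1\le M^{1-\gamma}$ and $\mu P\le\lambda$, then every solution satisfies*
$$\mathrm{Lip}(f)\lesssim M^2\sqrt d\,/N_1^{3/2}.$$

*Proof.* Starting from $r=y$, apply Lemma 4 for $j=N_1,N_1-1,\dots,j_0$. If $N_1<j_0$, there are no such steps. Since $1-4/j\le(1-1/j)^4$, the residual before step $j$ has norm at most $\sqrt M(j/N_1)^2$. The total cost in $\|\cdot\|_*$ is
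$$\lesssim\sqrt d\,M^2N_1^{-2}\sum_{j\le N_1}j^{-1/2}\lesssim\sqrt d\,M^2N_1^{-3/2}.$$
At least two neurons remain, and the final residual satisfies $\|r\|_1\le M(j_0/N_1)^2$.

Take independent uniform $v_1,v_2\in[-1,1]^d$ and put
$$\delta_m=\max_{n=1,2}\ \min_{m'\ne m}|v_n^T(x_m-x_{m'})|.$$
By (F1), $\Pr(\delta_m\le t)\le(Mt\sqrt d)^2$, so $\mathbb E[1/\delta_m]\le2M\sqrt d$. For each $m$, choose the maximizing $n$ and add to that neuron a hat of height $r_m$ and half-width $\delta_m$, centered at $v_n^Tx_m$. This hat vanishes at all other samples, so the two neurons fit $r$ exactly. Their expected cost is at most
$$\sum_m|r_m|\,\mathbb E[8/\delta_m+1]\lesssim\sqrt d\,M^2N_1^{-2}.$$
Lemma 1 completes the proof. □

### 4.2. The Matching Lower Bound

We now count the labelings that networks with $C\le K$ can approximate. The sharp power of $N$ comes from a gain under averaging. Gains of this kind are familiar from the entropy of shallow networks [18].

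**Lemma 5.** *Consider at most $N$ subsets $U_n$ of a Euclidean space, with $\mathrm{Ent}(U_n,\epsilon)\le(\rho/\epsilon)^{1/2}$ for all $\epsilon>0$. If $a_n\ge0$ and $\sum_na_n\le1$, then*
$$\mathrm{Ent}\Big(\sum_na_nU_n,\epsilon\Big)\lesssim N^{3/4}(\rho/\epsilon)^{1/2}.$$

*Proof.* Cut each $U_n$ into pieces contained in balls of radius $\delta=\epsilon\sqrt N$. The logarithm of the number of ways to select one piece from each set is at most $N(\rho/\delta)^{1/2}=N^{3/4}(\rho/\epsilon)^{1/2}$.

By the upper bound in (F5), each piece has Gaussian width $\lesssim\rho^{1/4}\delta^{3/4}$. Gaussian width is additive under Minkowski sums, so the weighted sum of the selected pieces obeys the same bound. By the lower bound in (F5), its $\epsilon$-entropy is $\lesssim\rho^{1/2}\delta^{3/2}/\epsilon^2=N^{3/4}(\rho/\epsilon)^{1/2}$. □

**Theorem 5** (Lower bound for all solutions)**.** *Fix $L\ge1$ and $\gamma\in(0,1)$. There are $\kappa>0$ and $M_0$ such that the following holds whenever $M\ge M_0$, $d\ge100\log M$, and $P\le M^{1-\gamma}$. For some well-spread data set with labels $\pm1$, all $\mu\ge0$, and all $\lambda\le M^{1-5/(2L)}/(16L)$, every solution satisfies*
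$$K/4\le\mathrm{Lip}(f)\le C\le K,\qquad K=\kappa M^2\sqrt d\,/N^{3/2}.$$

*Proof.* Implicit constants in this proof may depend on $L$ and $\gamma$, but not on $\kappa\le1$.

*Step 1: the inputs.* Let $p=2/(1-\gamma)>2$, so that $\sqrt d\le M^{1/p}$. Draw the $u_m$ independently and uniformly from $\{\pm4/d\}^{d-1}\times\{0\}$. By Hoeffding's inequality, all pairs differ in at least $d/4$ coordinates, except with probability at most $M^2\mathrm e^{-d/10}$. With (F4) and Markov's inequality, we can thus fix points at mutual distance at least 2 such that
$$\|(w^Tu_m)_m\|_{M,p}\le\rho\quad\text{whenever }\|w\|_\infty\le1,\qquad\rho\lesssim d^{-1/2}.\tag{5}$$

*Step 2: one neuron.* If $\|s\|_{M,p}\le\rho$, we claim that $\mathcal U(s)=\{(\varphi(s_m))_m:\varphi\in\mathcal U\}$ satisfies
$$\mathrm{Ent}(\mathcal U(s),\epsilon)\lesssim(\rho/\epsilon)^{1/2}\quad\text{in the norm }\|\cdot\|_M.\tag{6}$$
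Group the indices by the least $j\ge0$ with $|s_m|\le2^j\rho$. On group $j$, use (F3) with accuracy $2^{jp/2}\epsilon$. The total entropy is $\lesssim(\rho/\epsilon)^{1/2}\sum_j2^{-j(p-2)/4}$. The error at index $m$ is at most $(1+2|s_m|/\rho)^{p/2}\epsilon$, so its norm is at most $3^{p/2}\epsilon$. This proves (6).

*Step 3: normalization.* Every network with $C\le K$ can be written as $f=f(0)+K\tilde f$. Here $\tilde f$ has the same weights and has activations $a_{n,\ell}\varphi_{n,\ell}$, with $\varphi_{n,\ell}\in\mathcal U$, $a_{n,\ell}\ge0$, and $\sum_na_{n,\ell}\le1$. To see this, set
$$a_{n,\ell}=\frac{\|\sigma_{n,\ell}\|}{c_\ell},\qquad\varphi_{n,\ell}(s)=\frac{\sigma_{n,\ell}(s_0+\beta s)-\sigma_{n,\ell}(s_0)}{\beta\|\sigma_{n,\ell}\|},$$
where $\beta=c_1\cdots c_{\ell-1}$ and $s_0$ is the input of the neuron at $x=0$. Then multiply the last $\varphi$ by $C/K$. Zero activations and the case $C=0$ are covered by $\varphi=0$.

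At the points $u_m$, all neuron inputs of $\tilde f$ are bounded by 4. By (5) and convexity, they also have $\|\cdot\|_{M,p}\le\rho$. Round all weights and all $a_{n,\ell}$ toward zero to multiples of $M^{-6}$. Both bounds persist, and each layer adds an error of at most $8NM^{-6}$. Since $K\le M^{5/2}$, the values $K\tilde f(u_m)$ change by $o(1)$. There are $\mathrm e^{O(P\log M)}=\mathrm e^{o(M)}$ rounded choices.

*Step 4: all layers.* Fix one rounded choice and discard the neurons with $a_{n,\ell}=0$. Regard the output as the input of an extra neuron with weight 1 and $a=1$. Measure the inputs $s=(s_n)_n$ of layer $\ell$, where $s_n\in\mathbb R^M$, in the Euclidean norm $(\sum_na_{n,\ell}\|s_n\|_M^2)^{1/2}$. The next inputs are
$$s'_k=\sum_n(w_{k,\ell+1})_n\,a_{n,\ell}\,\varphi_{n,\ell}(s_n).$$
For fixed activations, $s\mapsto s'$ is 1-Lipschitz. For fixed $s$, the possible $s'$ form the set $\sum_na_{n,\ell}T_n\mathcal U(s_n)$, where $T_nz=((w_{k,\ell+1})_nz)_k$ is a linear contraction. By (6) and Lemma 5, this set contains a $2\epsilon$-net of log-cardinality $\lesssim N^{3/4}(\rho/\epsilon)^{1/2}$.

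Apply this to each net point, layer after layer, with $\epsilon=1/(20LK)$. We obtain a $\frac1{10}$-net for the vectors $(K\tilde f(u_m))_m$, of log-cardinality
$$\lesssim N^{3/4}(\rho K)^{1/2}\lesssim\sqrt\kappa\,M .$$

*Step 5: the labels.* If $f$ violates (3) for some sign vector, then $|f(0)|\le4K+3/2$. Rounding $f(0)$ to accuracy $\frac1{10}$ leaves polynomially many choices. All such sign vectors therefore lie in $\exp(O(\sqrt\kappa M)+o(M))$ balls of radius $3/4$ for $\|\cdot\|_M$.

If $\|y-z\|_M\le3/4$, then $z\ne0$ and
$$\tfrac1My^Tz\ge\tfrac12\big(\tfrac7{16}+\|z\|_M^2\big)\ge\tfrac{\sqrt7}4\|z\|_M .$$
By Hoeffding's inequality, each ball contains at most a fraction $\mathrm e^{-7M/32}$ of the sign vectors. For small $\kappa$ and large $M$, some $y$ thus satisfies (3) for every network with $C\le K$.

Since $Nd\le M$, we have $K\ge\kappa\sqrt M\,d\ge d$ for large $M$. The points $u_m+(y_m/K)e_d$ are therefore well spread. Finally, $K\le M^{5/2}$ gives $\lambda LK^{1/L}\le M/16$, and Lemma 2 applies. □

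When $N_1=N\ge2$, Theorems 4 and 5 match up to a factor that depends only on $L$ and $\gamma$. For $L\ge3$, the condition on $\lambda$ holds for any fixed $\lambda$ once $M$ is large.

**Corollary 1.** *Fix $(N_1,\dots,N_L)$ with $N_L=1$. The supremum of $\mathrm{Lip}(f)$ over all input dimensions, all regular data sets of size $M$, all parameters with $\mu P\le\lambda$, and all solutions is $M^{5/2+o(1)}$.*

*Proof.* Theorem 3 gives the upper bound. For each $\gamma\in(0,\frac12)$, Theorem 5 with $d=\lfloor M^{1-2\gamma}\rfloor$ gives a lower bound of order $M^{5/2-\gamma}$. □

**Remark 1.** The architecture alone does not force these values. Repeat the hat construction of Theorem 4 with $r=y$ and $N_1$ random directions. For $t=M^{-1-1/N_1}/(2\sqrt d)$, a union bound gives directions with $\delta_m>t$ for all $m$. Hats of half-width $t/2$ are then disjoint within each neuron. They yield an interpolant with Lipschitz constant at most $4N_1\sqrt d\,M^{1+1/N_1}$. For fixed layers with $N_1\ge2$, the solutions in Theorem 5 are steeper than this interpolant by a factor of order at least $M^{1-1/N_1}$.

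## 5. CONCLUSION

We have quantified the Lipschitz control that $\mathrm{BV}^{(2)}$ regularization provides. In the stated parameter ranges, the worst case is of order $M$ for data from one neuron and of order $M^2\sqrt d/N^{3/2}$ for well-spread data. For regular data and fixed layers, it is $M^{5/2+o(1)}$. In the scalar examples, the penalty charges more for many gentle oscillations than for one steep linear map, and the solutions become steep to avoid that charge. Our lower bounds use constructed data sets. The behavior on typical data, the dependence of Theorem 5 on the depth, and the sharp order when the weights outnumber the samples remain open.

## 6. REFERENCES

[1] S. Aziznejad, T. Debarre, and M. Unser, "Sparsest univariate learning models under Lipschitz constraint," *IEEE Open Journal of Signal Processing*, vol. 3, 2022.

[2] M. Unser, "A representer theorem for deep neural networks," *Journal of Machine Learning Research*, vol. 20, 2019.

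[3] S. Aziznejad and M. Unser, "Deep spline networks with control of Lipschitz regularity," in *Proc. ICASSP*, 2019.

[4] S. Aziznejad, H. Gupta, J. Campos, and M. Unser, "Deep neural networks with trainable activations and controlled Lipschitz constant," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[5] S. Bubeck and M. Sellke, "A universal law of robustness via isoperimetry," *Journal of the ACM*, vol. 70, 2023.

[6] G. Vardi, G. Yehudai, and O. Shamir, "Gradient methods provably converge to non-robust networks," in *Proc. NeurIPS*, 2022.

[7] A. Jacot, "Implicit bias of large depth networks: A notion of rank for nonlinear functions," in *Proc. ICLR*, 2023.

[8] S. Kuang, Y. Xu, S. Sivaranjani, and X. Lin, "The multiplicative Lipschitz bound as an inductive bias," arXiv:2603.28113, 2026.

[9] S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn, "Adversarial examples from computational constraints," in *Proc. ICML*, 2019.

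[10] P. Nakkiran, "Adversarial robustness may be at odds with simplicity," arXiv:1901.00532, 2019.

[11] J. Nakhleh and R. D. Nowak, "Deep neural variation spaces: A unifying perspective on depth and complexity," arXiv:2607.05546, 2026.

[12] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," in *Proc. NeurIPS*, 2020.

[13] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 1376, Springer, 1989.

[14] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society*, vol. 108, 1990.

[15] M. Sh. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, 1967.

[16] G. Bennett, V. Goodman, and C. M. Newman, "Norms of random matrices," *Pacific Journal of Mathematics*, vol. 59, 1975.

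[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Foundations of Computational Mathematics*, vol. 24, 2024.
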